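\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\Om{\Omega}
\def\co{\mathop{\rm co}\nolimits}
\def\h{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf SHARP LIMITS ON DECOMPOSING THE PROJECTION\\ ONTO A MINKOWSKI SUM OF CONVEX SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The projection $x^*$ of the origin onto a Minkowski sum of $p$ compact convex sets in $\R^n$ is a sum of points of the summands. Qin and An showed that the summands have a common normal at these points. We determine how well the points themselves can be located by finitely many exact oracle calls. Fix $n,p\ge2$, let the summands lie in the unit ball, and let $x^*\ne0$. An algorithm must return a list of $p$-tuples, one of which is within $\epsilon$ of an exact decomposition of $x^*$. With projections onto the summands, the optimal length of the list has order $\epsilon^{-(p-1)(n-2)}$. With support points alone it has order $\epsilon^{-(p-1)(n-1)}$, which is what the common normal gives. The lower bounds hold for every randomized algorithm that stops almost surely, however many calls it makes. For two summands, $O(n\log(n/\epsilon))$ projections find an affine subspace of codimension two that passes within $\epsilon$ of the first component of a decomposition, and codimension three is impossible. Thus a decomposition for two general convex sets can be approximated to any prescribed accuracy in the plane, but not in $\R^3$.

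\section{Introduction}

Let $\Om_1,\ldots,\Om_p$ be nonempty compact convex subsets of $\R^m$, let $T_i:\R^m\to\R^n$ be affine, and put $Q_i:=T_i(\Om_i)$. The Minkowski sum $Q:=Q_1+\dots+Q_p$ has a unique point $x^*$ of least Euclidean norm. A {\em decomposition} is a tuple $x=(x_1,\ldots,x_p)$ such that
\begin{equation}\label{dec}
x_i\in Q_i\ \mbox{ for all } i,\qquad x_1+\dots+x_p=x^*.
\end{equation}
For $p=2$, finding one is the same as finding a closest pair of points of $Q_1$ and $-Q_2$. We call a tuple $y$ an {\em $\epsilon$-decomposition} if $\max_i\|y_i-x_i\|\le\epsilon$ for some decomposition $x$.

Qin and An \cite{QA} asked for a characterization of the points in \eqref{dec}. They proved that, when $x^*\neq0$, the vector $-x^*$ is normal to every $Q_i$ at $x_i$ \cite[Corollary 4.7]{QA}. This places the decompositions in an affine space of dimension $(p-1)(n-1)$. Their algorithm NESMINO, which projects onto the sets $\Om_i$, returns points of the summands whose sum is close to $x^*$. Gilbert's algorithm \cite{G} can do the same with support points. Such points need not be close to a decomposition. For example, let $Q_1$ be the segment from $(-1,1-\tau)$ to $(1,1+\tau)$, with $\tau>0$ small, and let $Q_2=[-1,1]\times\{0\}$. The two midpoints add up to a point within $\tau$ of $x^*$, while the only decomposition consists of two endpoints.

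Later work on projection onto sums includes \cite{BBW,WXL}. Oracle lower bounds for proximal methods, such as those of \cite{WS}, concern objective values. Rates for the points themselves are known under regularity or semialgebraicity assumptions, with constants that depend on the instance \cite{BB,BLY}. The difference between a small residual and a small distance to a solution is a familiar theme in information-based complexity \cite{NY,Sik}. In computable analysis, fixed points of nonexpansive maps cannot in general be computed from approximate data \cite{Neu}. Arguments based on approximate data do not apply to the exact oracles assumed in \cite{QA}, which detect any tilt $\tau$ in the example above. We therefore ask:

\medskip
Question A: Can finitely many exact projections or support points produce an $\epsilon$-decomposition?

Question B: If not, how much more than the common normal can they reveal?

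\medskip
To measure partial information, we let an algorithm return a list of tuples, and we say that it {\em succeeds} if the list contains an $\epsilon$-decomposition. We consider three settings, each with an exponent $d$.

\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
 & the maps $T_i$ & oracles for each $\Om_i$ & $d$\\
\hline
(P) & identity, $m=n$ & projections and support points & $(p-1)(n-2)$\\
(S) & identity, $m=n$ & support points & $(p-1)(n-1)$\\
(A) & delete last coordinate, $m=n+1$ & projections and support points & $(p-1)(n-1)$\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{main}
Let $n,p\ge2$ and $0<\epsilon\le1$. In any of the three settings, consider the instances with all $\Om_i$ in the unit ball and $x^*\ne0$. There are constants $c,C>0$, depending only on $n$ and $p$, for which the following hold.\\
{\rm (i)} Suppose that, on every such instance, a randomized algorithm stops almost surely, returns at most $L$ tuples, and succeeds with probability at least $1/2$. Then $L\ge c\,\epsilon^{-d}$.\\
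{\rm (ii)} Some deterministic algorithm makes at most $C\epsilon^{-2n}$ calls, all chosen in advance, returns at most $C\epsilon^{-d}$ tuples, and succeeds on every such instance. In {\rm (P)} and {\rm (A)} it uses only projections.
\end{Theorem}

So the dimension count given by the common normal cannot be improved for methods of Gilbert's type, or for the general problem of \cite{QA} with affine maps. Projections onto the summands themselves remove exactly $p-1$ further dimensions. In particular, for $n\ge3$ and small $\epsilon$, no choice of smoothing parameters and no stopping rule makes NESMINO return an $\epsilon$-decomposition of every instance. This remains so if $x^*$ is supplied in advance. It does not conflict with the convergence theorem of \cite{QA}, which concerns the sum of the points.

For two summands we also show that $O(n\log(n/\epsilon))$ adaptive projections locate the first component of a decomposition, to within $\epsilon$, in two orthogonal directions. A third direction is impossible. In the plane, the deterministic complexity of finding an $\epsilon$-decomposition for two sets by projections is $\Theta(\log(1/\epsilon))$, with no regularity assumption. All our upper bounds count oracle calls and allow arbitrary exact computation between calls.

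Section 2 fixes the model and collects tools. Section 3 proves the lower bounds, and Section 4 proves that they are attained. Section 5 treats two summands.

\section{The Oracle Model and Tools of Convex Analysis}

We write $\B$ for the closed unit ball, $e_l$ for the coordinate vectors, $\co$ for the convex hull, and $\R_+=[0,\infty)$. For a nonempty compact convex set $\Om$, let $\sigma_\Om(v)=\max_{x\in\Om}\la v,x\ra$, let $S_\Om(v)$ be the set of maximizers, and let $P_\Om$ be the Euclidean projection. The map $P_\Om$ is nonexpansive, and
\begin{equation}\label{proj}
y=P_\Om(z)\quad\Longleftrightarrow\quad y\in S_\Om(z-y).
\end{equation}

A {\em projection call} $(i,z)$ returns $P_{\Om_i}(z)$. A {\em support call} $(i,v)$, with $v\ne0$, returns the whole set $S_{\Om_i}(v)$. This only strengthens the lower bounds, and our upper bound needs just one point of the set. An algorithm knows $n$, $p$, $\epsilon$ and the maps $T_i$. Its calls, its decision to stop and its output are measurable functions of the earlier answers and of a random seed. Unless stated otherwise, all $\Om_i$ lie in $\B$. The letter $C$ denotes constants that depend only on $n$ and $p$.

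The first part of the next lemma is the common normal property of \cite{QA}. The second part is its stable form.

\begin{Lemma}\label{slab}
Let $\tilde x$ be a decomposition for sets $\tilde Q_i\subset\B$ whose sum has least norm point $\tilde x^*\ne0$, and let $u=-\tilde x^*/\|\tilde x^*\|$.\\
{\rm (i)} We have $\tilde x_i\in S_{\tilde Q_i}(u)$ for all $i$.\\
{\rm (ii)} Let $x$ be a decomposition for sets $Q_i\subset\B$, where each $Q_i$ is within Hausdorff distance $\gamma$ of $\tilde Q_i$. Then $\|x^*-\tilde x^*\|^2\le2p^2\gamma$. If $I\subset\{1,\ldots,p\}$ and $\|\sum_{i\in I}(x_i-\tilde x_i)\|\le\rho$, then
$$|\la u,x_i-\tilde x_i\ra|\le\rho+p\gamma\quad\mbox{for all } i\in I.$$
\end{Lemma}
{\bf Proof.} (i) By \eqref{proj}, $\sum_i\la u,\tilde x_i\ra=\sum_i\sigma_{\tilde Q_i}(u)$, so equality holds term by term.

(ii) The two sums lie in $p\B$ and are within Hausdorff distance $p\gamma$. By \eqref{proj}, both $\la x^*,x^*-\tilde x^*\ra$ and $\la\tilde x^*,\tilde x^*-x^*\ra$ are at most $p^2\gamma$. Adding gives the first claim. By (i), each number $\la u,x_i-\tilde x_i\ra$ is at most $\gamma$. Their sum over $I$ is at least $-\rho$, which gives the second claim. \h

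Section 5 uses two known results.

\begin{Theorem}\label{CG}{\rm (See \cite{CG})} For nonempty closed convex sets $\Om,D\subset\R^n$, the fixed points of $P_\Om P_D$ are exactly the points of $\Om$ at least distance from $D$.
\end{Theorem}

\begin{Theorem}\label{vol}{\rm (See \cite[Theorem 4.1]{KLS} and \cite[Theorem 3]{BV})} Let the uniform distribution on a convex body $G\subset\R^n$ have mean $z$ and covariance matrix $\Sigma$. Then $G\subset z+(n+1)\Sigma^{1/2}\B$. Moreover, for $g\ne0$ and $t\ge0$, the half-space $\{y:\la g,y-z\ra\ge t\la g,\Sigma g\ra^{1/2}\}$ contains at least a fraction $1/e-t$ of the volume of $G$.
\end{Theorem}

\section{Lower Bounds for the Decomposition Problem}

We build summands whose relevant faces have codimension two and depend on a real parameter $\xi$. A call that misses these faces sees only finitely many digits of $\xi$, while a call that hits one must specify $\xi$ exactly. We can therefore replace each face by any one of its points without the algorithm noticing. The idea of hiding a solution behind nested intervals goes back to Nemirovski and Yudin \cite{NY}.

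Let $m\ge3$ and $\kappa\in\{0,1\}$. Let $R(t)$ be the rotation of $\R^m$ through the angle $\kappa t$ in the plane of $e_1$ and $e_2$. Put $b_i=1/(p-1)$ for $i<p$ and $b_p=-1$, so that $\sum_ib_i=0$. Define rigid motions $M_i(t)$ and boxes $W$, $W_j$ by
\begin{gather*}
M_i(t)w:=R(t)(e_1+w)+b_i\,t\,e_m,\\
W:=\{0\}\times[-1,1]^{m-2}\times\{0\},\qquad
W_j:=W+4^{-j}e_1+2^{-j}\big(\{0\}\times[-1,1]^{m-1}\big).
\end{gather*}
For $w$ in $W$ or in some $W_j$ with $j\ge1$, we have $\|e_1+w\|\le2\sqrt m$. Hence
\begin{equation}\label{lip}
\|M_i(t)w-M_i(t')w\|\le3\sqrt m\,|t-t'|.
\end{equation}
Fix $j_0$ with $2^{j_0}>3\sqrt m$. For an irrational $\xi\in(0,1)$, put $\xi_j:=8^{-j}\lfloor8^j\xi\rfloor$ and
$$u:=R(\xi)e_1,\qquad F_i:=M_i(\xi)W,\qquad G_{ij}:=M_i(\xi_j)W_j,\qquad
\Om_i(\xi):=\co\Big(F_i\cup\bigcup_{j\ge j_0}G_{ij}\Big).$$
The sets $G_{ij}$ converge to $F_i$ in the Hausdorff metric, so $\Om_i(\xi)$ is compact. It lies in $3\sqrt m\,\B$, and we rescale only at the end. By \eqref{lip},
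\begin{equation}\label{height}
\la u,\cdot\ra=1\ \mbox{ on } F_i,\qquad
\la u,\cdot\ra\ge1+4^{-j}-3\sqrt m\,8^{-j}>1\ \mbox{ on } G_{ij}\quad(j\ge j_0).
\end{equation}
In particular, $F_i=S_{\Om_i(\xi)}(-u)$.

For $J\ge j_0$ let $Y_{iJ}:=\co\bigcup_{j=j_0}^JG_{ij}$. A {\em $J$-modification} of $\Om_i(\xi)$ is a set
$$\co(Y_{iJ}\cup E),\qquad E \mbox{ compact},\qquad E\subset F_i+4\sqrt m\,2^{-J}\B.$$
If $\xi'$ is irrational and $\xi'_J=\xi_J$, then $\Om_i(\xi')$ is a $J$-modification of $\Om_i(\xi)$. Indeed, $\xi'_j=\xi_j$ for $j\le J$. For $j>J$, the numbers $\xi'_j$ and $\xi'$ are within $8^{-J}$ of $\xi$, and $W_j\subset W+\sqrt m\,2^{-J}\B$, so \eqref{lip} applies. This includes the case $\xi'=\xi$.

A projection call $(i,z)$ is {\em critical} for $\xi$ if $\la z,e_m\ra=b_i\xi$. A support call $(i,v)$ is {\em critical} for $\xi$ if $v\in-\R_+u$.

\begin{Lemma}\label{stable}
If a call to the $i$th set is not critical for $\xi$, then for all sufficiently large $J$ it has the same answer on every $J$-modification of $\Om_i(\xi)$.
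\end{Lemma}
{\bf Proof.} Write $\Om=\Om_i(\xi)$. We first show that
\begin{equation}\label{cone}
S_\Om(v)\cap F_i\ne\emptyset\quad\Longrightarrow\quad v\in-\R_+u.
\end{equation}
Let $f=M_i(\xi)w\in S_\Om(v)$ with $w\in W$. For $2\le l\le m$, the set $\Om$ contains the points
$$M_i(\xi_j)\big(w+4^{-j}e_1\pm2^{-j}e_l\big)=f\pm2^{-j}R(\xi)e_l+O(4^{-j}).$$
Letting $j\to\infty$ gives $v\perp R(\xi)e_l$. Thus $v$ is a multiple of $u$, and \eqref{height} shows that the multiple is not positive.

Now let $v\notin-\R_+u$. By \eqref{cone}, $\sigma_{F_i}(v)<\sigma_\Om(v)$, and the latter value is attained on some $G_{ij}$. Suppose that $J\ge j$ and $\sigma_{F_i}(v)+4\sqrt m\,2^{-J}\|v\|<\sigma_\Om(v)$. Then every $J$-modification $\Om'$ satisfies
\begin{equation}\label{face}
S_{\Om'}(v)=S_{Y_{iJ}}(v)=S_\Om(v).
\end{equation}
This settles support calls.

Let $(i,z)$ be a projection call that is not critical, and let $y=P_\Om(z)$. If $y\in F_i$, then $z-y\in-\R_+u$ by \eqref{proj} and \eqref{cone}. Since $u\perp e_m$, this gives $\la z,e_m\ra=\la y,e_m\ra=b_i\xi$, which is excluded. Hence $y\notin F_i=S_\Om(-u)$, and \eqref{face} applies, for large $J$, to any given nonzero normal $v$ of $\Om$ at $y$.

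If $z\ne y$, take $v=z-y$. Then $y\in S_{\Om'}(z-y)$, so $y=P_{\Om'}(z)$. If $z=y$ is a boundary point of $\Om$, take any nonzero normal at $y$ to get $z\in\Om'$. If $z$ is an interior point, then $z\in Y_{iJ}\subset\Om'$ for large $J$, because the increasing union of the sets $Y_{iJ}$ is convex and dense in $\Om$. \h

\begin{Lemma}\label{miss}
Consider a randomized algorithm, which makes only projection calls if $\kappa=0$. There is an irrational $\xi\in(0,1)$ such that, almost surely, its run on $(\Om_i(\xi))_{i=1}^p$ contains no call critical for $\xi$.
\end{Lemma}
{\bf Proof.} Each permitted call is critical for at most one $\xi\in(0,1)$. Fix the seed, and let $Z_k$ be the set of irrational $\xi$ for which the first critical call of the run on $(\Om_i(\xi))_i$ is the $k$th call. Let $\xi\in Z_k$. By Lemma \ref{stable}, all irrational $\xi'$ close enough to $\xi$ produce the same first $k-1$ answers, and so the same $k$th call. That call is not critical for $\xi'\ne\xi$. Every point of $Z_k$ is therefore isolated, and $\bigcup_kZ_k$ is countable.

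The map $\xi\mapsto\Om_i(\xi)$ is continuous on the irrationals, so the answers are Borel functions of $\xi$ and the call. By Fubini's theorem, almost every $\xi$ has the required property. \h

\begin{Theorem}\label{lower}
Let $n,p\ge2$, $L\ge1$ and $\epsilon>0$. In one of the settings {\rm (P)}, {\rm (S)}, {\rm (A)}, suppose that a randomized algorithm returns at most $L$ tuples and stops almost surely on every instance of compact convex sets with $x^*\ne0$. Then there are polytopes $\Om_i\subset\B$, with $\|x^*\|\ge p/(3\sqrt{n+1})$ and a unique decomposition, on which it succeeds with probability at most
$$2L\big(3p\sqrt{n+1}\;\epsilon\big)^{d}.$$
If the algorithm makes only projection calls, this holds even when it is given $x^*$.
\end{Theorem}
{\bf Proof.} Consider first (P) and (A), where $d=(p-1)(m-2)$. Write $T$ for the common map $T_i$. The bound is trivial for $m=2$, so let $m\ge3$. Take $\kappa=0$ if the algorithm makes only projection calls, and $\kappa=1$ otherwise. Enlarging all lengths by the factor $3\sqrt m$, we may work with the sets above and with accuracy $3\sqrt m\,\epsilon$.

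Let $\Theta$ be the set of $\theta\in W^p$ with $\sum_i\theta_i=0$. For $\theta\in\Theta$ we have $\sum_iM_i(\xi)\theta_i=pu$. Also $\|Tu\|=1$ and $\la Tu,Tw\ra=\la u,w\ra$ for all $w$. By \eqref{height}, the instance $(\Om_i(\xi))_i$ has $x^*=pTu$. So does the instance formed by the polytopes
$$\Om_i^{J,\theta}:=\co\big(Y_{iJ}\cup\{M_i(\xi)\theta_i\}\big).$$
For $\kappa=0$ this point is $pe_1$, whatever $\xi$, $J$ and $\theta$ are, so giving it to the algorithm changes nothing. The point $TM_i(\xi)\theta_i$ is the only minimizer of $\la Tu,\cdot\ra$ on $T(\Om_i^{J,\theta})$. By Lemma \ref{slab}(i), the only decomposition of the polytopal instance is $(TM_i(\xi)\theta_i)_{i=1}^p$.

Choose $\xi$ by Lemma \ref{miss}, and put $\eta=(3p\sqrt m\,\epsilon)^d$. Almost surely, the run on $(\Om_i(\xi))_i$ consists of finitely many calls, none of them critical. Let $\Lambda$ be the list it returns. By Lemma \ref{stable}, we can fix $J$ so that, with probability at least $1-\eta$, this run is the same on all $J$-modifications. On that event the algorithm returns $\Lambda$ on $(\Om_i^{J,\theta})_i$ for every $\theta\in\Theta$.

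Draw $\theta_1,\ldots,\theta_{p-1}$ uniformly from $\frac1pW$, independently of each other and of the seed, and let $\theta_p=-\sum_{i<p}\theta_i\in W$. The map $TM_i(\xi)$ is an isometry on $W$. A fixed tuple is therefore within $3\sqrt m\,\epsilon$ of the decomposition only if each of the $d$ free coordinates of $\theta$ falls in a fixed interval of length $6\sqrt m\,\epsilon$. This has probability at most $\eta$. The success probability, averaged over $\theta$, is thus at most $L\eta+\eta\le2L\eta$. Some $\theta$ does no better than the average, and scaling back proves the theorem in (P) and (A).

Finally, let $T$ be the map of setting (A). We have $S_{T(\Om)}(v)=T(S_\Om(T^\top v))$; see \cite[Lemma 2.2]{QA}. So an algorithm in (S), applied to the sets $T(\Om_i)$, is an algorithm in (A). The images of the polytopes just found prove the theorem in (S). \h

Theorem \ref{main}(i) follows at once.

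\section{Lists of Optimal Length}

Throughout this section,
$$\rho_0:=2^{-p}\epsilon,\qquad\gamma:=\frac{\rho_0^2}{20p^2}.$$
In (P) and (A), we project every point of a $\gamma$-net $N$ of $2\B$ onto every $\Om_i$, except that in (A) a smaller set of calls will be used, as described below. In (S), we make a support call to every set at every point of a $(\gamma/2)$-net of the unit sphere. An instance with $x^*\ne0$ is {\em consistent} if it gives the same answers as the true one. The list will be defined from the family of consistent instances, and so from the answers alone.

\begin{Proposition}\label{easy}
Theorem \ref{main}(ii) holds in the settings {\rm (S)} and {\rm (A)}.
\end{Proposition}
{\bf Proof.} In (S), the support functions of two consistent sets are $1$-Lipschitz and agree on the net. The sets are therefore within Hausdorff distance $\gamma$.

In (A), take a $(\gamma/4)$-net of the unit sphere of $\R^n$. For each $v$ in it, compute $s=P_{\Om_i}(\gamma^{-1}T^\top v)$. This point maximizes $\la v,Tw\ra-\frac\gamma2\|w\|^2$ over $\Om_i$, so $0\le\sigma_{Q_i}(v)-\la v,Ts\ra\le\gamma/2$. Again the sets $Q_i$ of two consistent instances are within Hausdorff distance $\gamma$. In both settings there are at most $C\epsilon^{-2n}$ calls.

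By Lemma \ref{slab}(ii), the points $x^*$ of the consistent instances form a set of diameter at most $\rho_0$, and the $i$th components of all their decompositions lie in one slab of width at most $C\epsilon$. For each $i<p$, cover the part of this slab in $\B$ by at most $C\epsilon^{-(n-1)}$ sets of diameter at most $\epsilon/(2p)$. This sorts the decompositions into at most $C\epsilon^{-(p-1)(n-1)}$ classes. Within a class, the last component varies by at most $\epsilon/2+\rho_0\le\epsilon$. Return one member of each nonempty class. \h

We turn to (P), where one more dimension must be gained for each of $p-1$ summands. Approximation in the Hausdorff metric is not enough for this, since the outcome may be decided by slopes far smaller than $\gamma$. We show instead that exact answers give errors {\em proportional} to the remaining uncertainty in the common normal, however small that uncertainty is.

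Call the points $s_i(z):=P_{\Om_i}(z)$, $z\in N$, the {\em samples} of the $i$th set, and put
$$O_i:=\{x\in\B:\ \la z-s_i(z),x-s_i(z)\ra\le0\ \mbox{ for all } z\in N\}.$$
The $i$th set of a consistent instance contains these samples and lies in $O_i$. Moreover,
\begin{equation}\label{near}
\|x-s_i(z)\|\le\|x-z\|\qquad\mbox{for } x\in O_i,\ z\in N.
\end{equation}
Hence the $i$th sets of any two consistent instances are within Hausdorff distance $\gamma$.

The decompositions of an instance form a nonempty compact convex set. A {\em candidate} is a pair $(x,v)$, where $x$ is an extreme point of this set for some consistent instance and $v=-x^*/\|x^*\|$ is the normal of that instance. By Lemma \ref{slab}(i), a candidate satisfies
\begin{equation}\label{cand}
x_i\in O_i,\qquad\la v,s\ra\le\la v,x_i\ra\ \mbox{ for every sample $s$ of the $i$th set}.
\end{equation}

\begin{Lemma}\label{key}
Let $\rho_0\le\rho\le1$, and let $I\subset\{1,\ldots,p\}$ have at least two elements. Let $\mathcal Z$ be a nonempty family of candidates whose normals form a set of diameter $\omega\le1$, and whose partial sums $\sum_{i\in I}x_i$ form a set of diameter at most $\rho$. Then $\mathcal Z$ is a union of at most $C\rho^{-(n-2)}$ subfamilies, each having an index $j\in I$ for which its components $x_j$ form a set of diameter at most $\rho$.
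\end{Lemma}
{\bf Proof.} Note that $\gamma\le\rho^2/20$. Fix $(\tilde x,u)\in\mathcal Z$, and let $\pi$ be the orthogonal projection onto $u^\perp$. For $i\in I$ put
$$H_i:=\co\{x_i:(x,v)\in\mathcal Z\}\subset O_i.$$
By \eqref{cand}, $\la u,s-x_i\ra\le\la u-v,s-x_i\ra\le2\omega$ for $(x,v)\in\mathcal Z$. Therefore
\begin{equation}\label{cap}
\la u,s-h\ra\le2\omega\qquad\mbox{for every $h\in H_i$ and every sample $s$ of the $i$th set}.
\end{equation}
Say that $h\in H_i$ is {\em $r$-deep} if $\pi h+r(\B\cap u^\perp)\subset\pi H_i$. Say that $(x,v)\in\mathcal Z$ is {\em deep} if $x_i$ is $\rho$-deep for every $i\in I$.

\smallskip
{\em Step 1. For every $(\rho/2)$-deep point $h\in H_i$ there is a sample $s$ of the $i$th set with}
\begin{equation}\label{sample}
\|h-s\|\le2\gamma,\qquad\la u,h-s\ra\le16\gamma\omega/\rho.
\end{equation}
Choose $z\in N$ within $\gamma$ of $h+\gamma u$, and let $s=s_i(z)$. Then $\|z-h\|\le2\gamma$ and $\la u,z-h\ra\ge0$. The first inequality follows from \eqref{near}. If $\la u,z-s\ra\le0$, then $\la u,h-s\ra\le0$ and the second follows too.

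Otherwise $z-s$ is a positive multiple of $u+w$ for some $w\perp u$. Since $H_i\subset O_i$,
\begin{equation}\label{tilt}
\la u+w,h'-s\ra\le0\qquad\mbox{for all } h'\in H_i.
\end{equation}
With \eqref{cap}, this gives $\la w,h'-s\ra\le2\omega$. If $w\ne0$, choose $h'\in H_i$ with $\pi h'=\pi h+\frac\rho2w/\|w\|$. We obtain $\|w\|(\rho/2-2\gamma)\le2\omega$, so $\|w\|\le8\omega/\rho$ in all cases. Now \eqref{tilt} with $h'=h$ gives $\la u,h-s\ra\le2\gamma\|w\|$, which proves \eqref{sample}.

Combining \eqref{cand} and \eqref{sample}, we find, for every $(\rho/2)$-deep $h\in H_i$ and every $(x,v)\in\mathcal Z$, that
\begin{equation}\label{rel}
\la v,h-x_i\ra\le\la v,h-s\ra\le16\gamma\omega/\rho+2\gamma\omega\le\rho\,\omega.
\end{equation}

{\em Step 2. If $\omega=0$, no candidate in $\mathcal Z$ is deep.} Suppose that $(x,u)$ is deep. Fix $i\in I$ and a unit vector $w\perp u$. Choose $h\in H_i$ with $\pi h=\pi x_i+\frac\rho2w$; this point is $(\rho/2)$-deep. Let $s_0$ and $s$ be the samples given by Step 1 for $x_i$ and $h$. By \eqref{cap} and \eqref{sample},
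$$\la u,x_i\ra\le\la u,s_0\ra\le\la u,h\ra\le\la u,s\ra\le\la u,x_i\ra.$$
Thus $s$ lies in the hyperplane $x_i+u^\perp$, and $\la w,s-x_i\ra\ge\rho/2-2\gamma>0$. Since $w$ was arbitrary, the convex hull of the samples contains a neighborhood of $x_i$ in that hyperplane. So does the $i$th set of every consistent instance.

Take distinct $i,j\in I$ and a small nonzero $w\perp u$. Replacing $(x_i,x_j)$ by $(x_i\pm w,x_j\mp w)$ gives two decompositions of the same instance with midpoint $x$. This contradicts the extremality of $x$. (The same exchange underlies the Shapley--Folkman lemma \cite{St}.)

\smallskip
{\em Step 3. The deep candidates when $\omega>0$.} Let $(y,v')\in\mathcal Z$ be deep and let $(x,v)\in\mathcal Z$ be arbitrary. For $i\in I$, both $y_i$ and $(x_i+y_i)/2$ are $(\rho/2)$-deep. Apply \eqref{rel} to the first point with $(x,v)$, and to the second with $(y,v')$. This gives
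$$\alpha_i:=\la v,x_i-y_i\ra\ge-\rho\omega,\qquad\beta_i:=\la v',y_i-x_i\ra\ge-2\rho\omega.$$
On the other hand,
$$\sum_{i\in I}(\alpha_i+\beta_i)=\Big\la v-v',\sum_{i\in I}(x_i-y_i)\Big\ra\le\rho\omega.$$
It follows that
\begin{equation}\label{thin}
|\la v,x_i-y_i\ra|\le4p\rho\omega\qquad\mbox{for all } i\in I.
\end{equation}
Choose two members of $\mathcal Z$ whose normals satisfy $\|v_1-v_2\|\ge\omega/2$, and fix $j\in I$. Let $\Delta$ be the difference of the $j$th components of two deep candidates. By \eqref{thin}, $|\la v_k,\Delta\ra|\le8p\rho\omega$ for $k=1,2$. The vectors $v_1-v_2$ and $v_1+v_2$ are orthogonal, and both have norm at least $\omega/2$ because $\omega\le1$. The components of $\Delta$ in these two directions are therefore at most $32p\rho$ in absolute value. Hence the $j$th components of the deep candidates can be covered by at most $C\rho^{-(n-2)}$ sets of diameter at most $\rho$.

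\smallskip
{\em Step 4. The other candidates.} Fix $j\in I$, and consider the candidates for which $x_j$ is not $\rho$-deep. For these, $\pi x_j$ is within $\rho$ of the boundary of the convex set $\pi H_j$ in the space $u^\perp$. This boundary is contained in the image of the sphere of radius $2$ in $u^\perp$ under the projection onto the closure of $\pi H_j$. That projection is nonexpansive, so at most $C\rho^{-(n-2)}$ balls of radius $\rho$ cover the boundary. In the remaining direction, Lemma \ref{slab}(ii) gives $|\la u,x_j-\tilde x_j\ra|\le\rho+p\gamma$. These points $x_j$ can thus be covered by at most $C\rho^{-(n-2)}$ sets of diameter at most $\rho$. Taking all $j\in I$ completes the proof. \h

\begin{Theorem}\label{upper}
In setting {\rm (P)} with $x^*\ne0$, at most $C\epsilon^{-2n}$ projections, chosen in advance, determine a list of at most $C\epsilon^{-(p-1)(n-2)}$ tuples with the following property. Every extreme point of the set of decompositions is within $\epsilon$ of a member of the list in each component.
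\end{Theorem}
{\bf Proof.} The net $N$ can be chosen with at most $C\epsilon^{-2n}$ points. Split the candidates into at most $C$ families whose normals have diameter at most $1$. By Lemma \ref{slab}(ii), the full sums have diameter at most $\rho_0$. Apply Lemma \ref{key} to each nonempty family, with $I=\{1,\ldots,p\}$ and $\rho=\rho_0$.

In each resulting subfamily some component $x_j$ has diameter at most $\rho$, so the partial sums over $I\setminus\{j\}$ have diameter at most $2\rho$. Apply the lemma again with this index set and with $2\rho$, and continue. After $p-1$ stages one index remains, and every component has diameter at most $2^{p-1}\rho_0\le\epsilon$. There are then at most $C\epsilon^{-(p-1)(n-2)}$ families. Return the tuple of one candidate from each nonempty family. The true instance is consistent, so all its extreme decompositions occur among the candidates. \h

Proposition \ref{easy} and Theorem \ref{upper} together prove Theorem \ref{main}(ii).

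\section{A Cutting Plane Algorithm for Two Summands}

Let $p=2$ in setting (P). Here we allow $x^*=0$. Put $D=-\Om_2$ and $U=P_{\Om_1}P_D$, and let $X$ be the set of fixed points of $U$. By Theorem \ref{CG}, the decompositions are the pairs $(x,-P_D(x))$ with $x\in X$. Since $\|Uz-x\|\le\|z-x\|$ for $x\in X$,
\begin{equation}\label{fejer}
\la z-Uz,x-z\ra\le-\tfrac12\|z-Uz\|^2\qquad\mbox{for all } x\in X,\ z\in\R^n.
\end{equation}
Huang, Khachiyan and Sikorski \cite{HKS} used cuts of this kind to find points with small residual. By themselves such cuts may all be nearly parallel, and then they locate $X$ in one direction only. The next lemma shows that two steps of alternating projections always supply a cut in a second direction.

\begin{Lemma}\label{angle}
Let $b_0\in D$, $a_0=P_{\Om_1}(b_0)$, $b_1=P_D(a_0)$ and $a_1=P_{\Om_1}(b_1)$. Put
$$g_0=b_0-a_0,\qquad g_1=b_1-a_1,\qquad g_2=a_0-a_1.$$
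{\rm (i)} Every $x\in X$ satisfies $\la g_0,x-a_0\ra\le0$, $\la g_1,x-a_1\ra\le0$ and $\la g_2,x-a_0\ra\le0$.\\
{\rm (ii)} If one of the three vectors is zero, then $a_1\in X$.\\
{\rm (iii)} Otherwise, every line through the origin makes an angle of at least $\pi/4$ with one of them.
\end{Lemma}
{\bf Proof.} Assertion (i) follows from \eqref{proj} and \eqref{fejer}. If $g_0=0$ or $g_1=0$, then $a_1\in\Om_1\cap D$. If $g_2=0$, then $a_1=a_0$ is fixed by $U$. This proves (ii).

If (iii) fails, the three vectors lie in $K\cup(-K)$ for an open circular cone $K$ of half-angle $\pi/4$. This cone is convex, and any two of its vectors have positive inner product. We may assume that $g_2\in K$. By \eqref{proj}, $\la g_0,g_2\ra\ge0\ge\la g_1,g_2\ra$, so $g_0\in K$ and $-g_1\in K$. Then
$$a_0-b_1=g_2-g_1\in K,\qquad b_0-b_1=g_0+g_2-g_1\in K.$$
Hence $\la a_0-b_1,b_0-b_1\ra>0$. This is impossible, since $b_1=P_D(a_0)$ and $b_0\in D$. \h

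We insert these cuts into the method of centers of gravity.

\begin{center}
\begin{tabular}{|p{0.9\textwidth}|}
\hline
\multicolumn{1}{|c|}{\bf Localization in Two Directions}\\
\hline
Start with $G=2\B$ and $\gamma=\epsilon/(70(n+1))$, and repeat the following steps.\\
1. Let $z$ and $\Sigma$ be the mean and covariance matrix of $G$. Let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of $\Sigma$, with orthonormal eigenvectors $q_1,q_2$.\\
2. If $(n+1)\sqrt{\lambda_2}\le\epsilon$, return $z+\{q_1,q_2\}^\perp$.\\
3. Compute $b_0=P_D(z)$ and the points and vectors of Lemma \ref{angle}. If some $g_k$ is zero, return $a_1+\{q_1,q_2\}^\perp$.\\
4. If $\|z-a_0\|\ge2\gamma$, intersect $G$ with $\{y:\la z-a_0,y-z\ra\le0\}$. Otherwise choose $g=g_k/\|g_k\|$ with $\la g,q_1\ra^2\le1/2$, and intersect $G$ with $\{y:\la g,y-z\ra\le5\gamma\}$.\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{two}
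Let $p=2$ and $0<\epsilon\le1$ in setting {\rm (P)}.\\
{\rm (i)} For $n\ge2$ and any nonempty compact convex sets $\Om_1,\Om_2\subset\B$, the algorithm makes $O(n\log(n/\epsilon))$ projection calls, with an absolute implied constant. It returns an affine subspace of codimension two that passes within $\epsilon$ of a point of $X$.\\
{\rm (ii)} Let $n\ge3$. Suppose that a randomized algorithm stops almost surely on every instance and returns an affine subspace of codimension three. On some pair of polytopes, this subspace passes within $\epsilon$ of $X$ with probability at most $C\epsilon$.
\end{Theorem}
{\bf Proof.} (i) We check that $X+\gamma\B\subset G$ at all times. This holds at the start. Since $a_0=Uz$, the first cut in step 4 preserves it by \eqref{fejer}. For the second cut, the vector $g$ exists by Lemma \ref{angle}(iii). We have $\|a_0-a_1\|\le\|z-a_0\|<2\gamma$, so $a_0$ and $a_1$ are within $4\gamma$ of $z$. Lemma \ref{angle}(i) then gives $\la g,x-z\ra\le4\gamma$ on $X$, and the inclusion is again preserved.

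If the algorithm stops in step 2, Theorem \ref{vol} shows that all of $G$ is within $\epsilon$ of the returned subspace. If it stops in step 3, the subspace contains $a_1\in X$.

By Theorem \ref{vol}, the first cut removes at least a fraction $1/e$ of the volume of $G$. For the second cut,
$$\la g,\Sigma g\ra\ge\frac{\lambda_2}2>\frac{\epsilon^2}{2(n+1)^2},$$
so it removes at least a fraction $1/e-5\sqrt2/70>1/4$. As $G$ always contains a ball of radius $\gamma$, there are at most $n\log_{4/3}(2/\gamma)$ cuts. Each round makes at most four calls.

(ii) Take an $\epsilon$-net of the part of the returned subspace that lies in $2\B$, and list the pairs $(y,-P_D(y))$ for $y$ in the net. The list has at most $C\epsilon^{-(n-3)}$ members. It contains a $2\epsilon$-decomposition whenever the subspace passes within $\epsilon$ of $X$. Now apply Theorem \ref{lower} with $d=n-2$. \h

In the plane the returned subspace is a point. A version of the classical bisection adversary \cite{NY} shows that the number of calls is then optimal.

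\begin{Proposition}
Let $n=p=2$ in setting {\rm (P)}. As $\epsilon\to0$, the worst-case number of calls needed by a deterministic algorithm that uses only projections and returns a single $\epsilon$-decomposition is $\Theta(\log(1/\epsilon))$.
\end{Proposition}
{\bf Proof.} If Theorem \ref{two}(i) returns the point $y$, then $(y,-P_D(y))$ is an $\epsilon$-decomposition. This is the upper bound.

For the lower bound we work in $3\B$ and rescale afterwards. Let
$$\Om_1=\{(t,r):0\le t\le1,\ f(t)\le r\le2\},\qquad\Om_2=[-1,0]\times\{0\},$$
where $f$ is convex and piecewise affine, with values in $(0,1]$. Then $X$ is the graph of $f$ over its interval $I$ of minimizers. Start with $f=1$ and $I=[0,1]$. The adversary keeps all answers for $\Om_1$ outside $X$.

Given a call to $\Om_1$ at $(t,r)$, let $I'$ be the second or the fourth fifth of $I$, chosen so that $t\notin I'$. Lower $f$ by $\tau>0$ on $I'$, keep it unchanged outside the interior of $I$, and interpolate affinely in between. For small $\tau$, the new function is convex and positive. The set changes only within distance $\tau$ of the old $X$, so for small $\tau$ it is unchanged near each earlier answer, and these answers remain correct. The unit normals along the new $X$ tend uniformly to $(0,-1)$ as $\tau\to0$. Since $t\notin I'$, the projection of $(t,r)$ lies outside the new $X$ for small $\tau$. The adversary returns this projection.

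After $k$ calls, $I$ has length at least $5^{-k}$. One more small change of the same kind makes any chosen interior point of $I$ the unique minimizer of $f$. After rescaling, correctness therefore requires $6\epsilon\ge5^{-k}$. \h

\section{Conclusions}

The projection onto a Minkowski sum can be approximated at a uniform rate, but its decomposition in general cannot be approximated with any guarantee. When $x^*\neq0$, the part that no terminating algorithm can resolve has dimension exactly $(p-1)(n-1)$, in the sense of list length, for support points and for the affine images of setting (A). In these settings the common normal of \cite{QA} already gives the best possible order. With exact projections onto the summands the dimension is exactly $(p-1)(n-2)$. Two questions remain for $p\ge3$: the optimal list length when the origin may lie in the sum, and the least number of calls that achieves a list of optimal length.

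\end{document}
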